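# THE WORST-CASE EXPONENT OF THE SHELL HEURISTIC FOR UNCONSTRAINED QUADRATIC 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (1992) proposed two heuristics for maximizing a quadratic function of $n$ binary variables. One is the steepest ascent from the centre of the hypercube. The other builds a solution on every shell and returns the best. His examples show that either may recover only about $1/(2n)$ of the optimal gain over the centre. We prove that the worst-case fraction is exactly $1/(2n-3)$ for the first heuristic ($n>2$). For the second it is $n^{-35/12}$, up to a factor $O(\log n)$. The guarantee and the example that nearly attains it both remain valid when the second heuristic is followed by single-variable local improvement.

**Key words:** quadratic 0-1 programming, heuristics, performance ratio, conditional averages, minimum degree deletion.

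**1. Introduction.** We consider the problem

$$\max f(x)=\sum_{i<j}q_{ij}x_ix_j+\sum_i c_ix_i,\qquad x\in\{0,1\}^n. \tag{1}$$

The value $f(1/2)$ at the centre of the hypercube is the average of $f$ over all solutions. We call $f(x)-f(1/2)$ the *gain* of $x$.

Palubeckis (1992) gave two heuristics that secure a positive gain. The steepest ascent $A1$ takes time $O(n^2)$. The shell heuristic $A2$ takes time $O(n^3)$ and has an additional property: for every $r$, its solution is at least as good as the average solution with $r$ ones. He showed that their worst-case fractions of the optimal gain are at most $1/(2n-3)$ and $1/(2n-5)$, respectively. We know of no later improvement of these bounds, and of no positive lower bound on the fraction for $A2$.

More is known about other algorithms. Semidefinite programming secures a fraction $\Omega(1/\log n)$ (Charikar and Wirth, 2004). No polynomial-time algorithm secures a constant fraction unless $NP$ has quasi-polynomial algorithms (Arora, Berger, Hazan, Kindler and Safra, 2005).

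On a single shell, $A2$ amounts to repeatedly deleting a vertex of minimum weighted degree from a graph. Asahiro, Iwama, Tamaki and Tokuyama (2000) analysed this procedure for nonnegative weights, measuring total weight rather than gain. Tsourakakis, Chen, Kakimura and Pachocki (2019) showed that with signed weights it can be arbitrarily bad for the densest subgraph problem. These results do not determine the behaviour of $A2$, because a bad instance must mislead the runs on all shells at once.

In this paper, we show that the worst-case fraction for $A2$ lies between constant multiples of $n^{-35/12}/\log n$ and $n^{-35/12}$. In contrast, Palubeckis' bound for $A1$ is exact. Thus the more expensive heuristic has a guarantee that is weaker by a factor of order at least $n^{23/12}$. Section 2 gives the definitions and Section 3 the statements. The guarantee for $A2$ is proved in Section 4, and the example is constructed in Section 5.

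**2. The performance ratio and the heuristics.** Let $x^0$ be an optimal solution to (1). Following Palubeckis (1992), put

$$K(f,x)=\frac{f(x^0)-f(x)}{f(x^0)-f(1/2)}.$$

For a heuristic $A$ with output $x_A$, let $K_n(A)$ be the supremum of $K(f,x_A)$ over nonconstant functions of $n$ variables. The worst-case fraction of the optimal gain is then $1-K_n(A)$.

Heuristic $A1$ starts at $x=1/2$. It repeatedly fixes one free variable at 0 or 1 so as to increase $f$ as much as possible. The local improvement algorithm $L(m)$ changes at most $m$ variables at a time, for as long as this increases $f$. We write $A+L(m)$ when it is started at $x_A$.

To describe $A2$, put $y_i=1-x_i$ and identify a solution with the set $Y=\{i\mid y_i=1\}\subseteq V=\{1,\dots,n\}$. The sets of a given size $k$ form a *shell*. Elements of $V$ will be called vertices.

*Step 1.* For each $k=0,\dots,n$, perform the following *run* $k$. Start with $R=V$. While $|R|>k$, delete a vertex $i$ maximizing the average of $f$ over the $k$-subsets of $R\setminus\{i\}$. Denote the final set by $Y_k$.

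*Step 2.* Return the best of $Y_0,\dots,Y_n$.

Our bounds for $A2$ hold for every way of breaking ties. The average of $f$ over the $k$-subsets of $R$ never decreases during a run, since it is the mean of the averages being compared.

For weights $p_{ij}$ on pairs, let $p(R)$ be the total weight inside $R$. The *degree* of $i$ in $R$ is $p(i,R)=\sum_{j\in R\setminus\{i\}}p_{ij}$. Suppose that $k\geqslant2$ and that, on sets of size $k$, $f(Y)$ equals $\sum_{i\in Y}a_i+p(Y)$ plus a constant. Computing the averages shows that run $k$ deletes a vertex minimizing

$$a_i+\theta\,p(i,R),\qquad \theta=\frac{k-1}{|R|-2}. \tag{2}$$

**3. Worst-case ratios.** Our main result is the following.

PROPOSITION 1. There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$,

$$\frac{C_1}{n^{35/12}\log n}\leqslant 1-K_n(A2)\leqslant 1-K_n(A2+L(1))\leqslant\frac{C_2}{n^{35/12}}. \tag{3}$$

The middle inequality is immediate, and the other two are proved in Sections 4 and 5. For comparison, we first show that the other two lower bounds on $K_n$ in Palubeckis (1992) are exact, the one for $L(m)$ when $m\leqslant(n+1)/2$. Part (ii) of the proof uses the familiar averaging over a neighbourhood (cf. Grover, 1992).

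PROPOSITION 2. For $n>2$ and $1\leqslant m\leqslant(n+1)/2$,

$$K_n(A1)=1-\frac1{2n-3},\qquad K_n(L(m))=\frac{4(n-m)}{3n-2m-1}.$$

*Proof.* Propositions 1 and 5 of Palubeckis (1992) state that the ratios exceed these values minus any $\varepsilon>0$. For the reverse inequalities, write the gain as

$$\sum_ih_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^n, \tag{4}$$

with signs chosen so that the output is $\sigma=(1,\dots,1)$.

(i) Number the variables in the order in which $A1$ fixes them. For $j\geqslant t$, put $H_{tj}=h_j+\sum_{i<t}J_{ij}$ and $u_t=H_{tt}$. The selection rule gives $|H_{tj}|\leqslant u_t$, and the gain of $A1$ is $\sum_tu_t$. With $\sigma_0=1$, summation by parts turns (4) into

$$\sum_tu_t+\sum_t(\sigma_{t-1}-\sigma_t)\sum_{j\geqslant t}H_{tj}\sigma_j.$$

The $t$-th term of the second sum is either zero or at most $-2u_t+2(n-t)u_t$. Hence every gain is at most $(2n-3)\sum_tu_t$.

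(ii) Put $h=\sum h_i$, $J=\sum J_{ij}$ and $c=2(n-m)/(n-1)\geqslant1$. Averaging over all changes of exactly $m$ variables gives $h+cJ\geqslant0$. Equivalently,

$$h+J\geqslant-\frac{c-1}{c+1}(J-h).$$

The output has gain $h+J$, and its complement has gain $J-h$. Therefore $K\leqslant2c/(c+1)$, as required. ∎

**4. The guarantee for the shell heuristic.** In this section $n$ is large, all implied constants are absolute, and $\|\cdot\|$ denotes the sum of absolute values. By subtracting the mean linear and the mean quadratic coefficient, write

$$f(Y)=\varphi(|Y|)+g(Y),\qquad g(Y)=\sum_{i\in Y}a_i+b(Y),$$

where $\sum_i a_i=b(V)=0$ and $\varphi$ is a polynomial of degree at most two. Then $g$ has average zero on every shell. Put

$$G_k=g(Y_k)\geqslant0,\qquad d_i=b(i,V),\qquad \Delta=f(x_{A2})-f(1/2)\geqslant0.$$

We assume $\Delta\leqslant1/n$ and shall prove

$$\|a\|+\|b\|=O(n^{23/12}\log n). \tag{5}$$

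Since $\varphi(k)\leqslant f(x_{A2})$ for all $k$, we have $f(x^0)-f(x_{A2})\leqslant\|a\|+\|b\|$. So (5) gives the first inequality in (3) by scaling $f$.

LEMMA 1. We have $G_k=O(1)$ for all $k$, and $\|a\|+\|d\|=O(\sqrt n)$.

*Proof.* The polynomial $\psi(k)=f(x_{A2})-\varphi(k)$ satisfies $\psi(k)\geqslant G_k\geqslant0$. Its mean under the binomial distribution with parameters $n,1/2$ is $\Delta$.

Each interval $[n/2+2i\sqrt n,\ n/2+(2i+1)\sqrt n]$, $i=-1,0,1$, has probability bounded away from zero. It therefore contains an integer at which $\psi=O(1/n)$. Interpolation through these three points yields

$$G_k\leqslant\psi(k)=O\bigl(1/n+(k-n/2)^2/n^2\bigr). \tag{6}$$

The average of $g$ over the $k$-subsets of $V\setminus\{i\}$ is

$$-\frac{k}{n-1}(a_i+\theta d_i),\qquad\theta=\frac{k-1}{n-2},$$

and it is at most $G_k$. Take $k=\lfloor n/2\rfloor$ and $k=\lfloor n/2\rfloor+\lfloor\sqrt n\rfloor$. In both cases the entries of $a+\theta d$ are at least $-O(1/n)$ and sum to zero, so $\|a+\theta d\|=O(1)$. The two values of $\theta$ differ by $\Theta(n^{-1/2})$, and the claim follows. ∎

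Fix a run $k$ with $2\leqslant k<n$, and put $p_{ij}=b_{ij}+(a_i+a_j)/(k-1)$. Then $p(Y)=g(Y)$ for $|Y|=k$, and

$$p(V)=0,\qquad\|p-b\|=O(n^{3/2}/k). \tag{7}$$

Let $R_m$ be the set of size $m$ in this run. By (2), the vertex deleted from $R_m$ has minimum $p$-degree, which we denote by $\delta_m$. Define

$$S_k=\sum_{m=k+1}^n|\delta_m|,\qquad B_m=\sum_{i\in R_m}|p(i,R_m)|.$$

The average $p(R_m)\binom k2/\binom m2$ grows from 0 to $G_k$ during the run. Also $p(R_m)=-\sum_{l>m}\delta_l$. Consequently,

$$0\leqslant p(R_m)\leqslant\min\{S_k,\ O(m^2/k^2)\},\qquad \delta_m\leqslant 2p(R_m)/m, \tag{8}$$

$$S_k=G_k+2\sum_{m>k}\max(\delta_m,0). \tag{9}$$

If $j$ is deleted from $R_m$, comparison of the degrees before and after its deletion gives

$$\sum_{i\in R_{m-1}}|p_{ij}|\leqslant B_m+B_{m-1}. \tag{10}$$

For real $w\geqslant3$, let $\mu(w)$ be the minimum, over sets $Z$ with $|Z|\leqslant w$, of the sum of $|b_{ij}|$ over pairs not contained in $Z$. Thus $\mu(w)=0$ for $w\geqslant n$.

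LEMMA 2. For $2\leqslant k<n$ and $w\geqslant3$,

$$S_k=O(n^2/k^2),\qquad \mu(w)=O(n^3/w^2),\qquad S_k=O(n^{3/2}/k).$$

*Proof.* (i) The first bound follows from (8) and (9).

(ii) The degrees in $R_m$ sum to $2p(R_m)$ and are at least $\delta_m$. Hence $B_m\leqslant2S_k+2m|\delta_m|$, and $\sum_{m>k}B_m=O(n^3/k^2)$. Sum (10) over $m\geqslant k+2$ and use (7). The set $Z=R_{k+1}$ then shows that $\mu(k+1)=O(n^3/k^2)$.

(iii) Let $Z$ attain $\mu(w)$. Deleted vertices outside $Z$ contribute at most $\mu(w)+\|p-b\|$ to the sum in (9). For each of the at most $w$ other deleted vertices, (8) gives

$$\delta_m\leqslant\min\{2S_k/m,\ O(m/k^2)\}=O(\sqrt{S_k}/k).$$

Thus $S_k=O(\mu(w)+n^{3/2}/k+w\sqrt{S_k}/k)$, which implies

$$S_k=O(\mu(w)+n^{3/2}/k+w^2/k^2).$$

Take $w=n^{3/4}k^{1/2}$ and apply (ii). ∎

The next inequality combines the information from different runs.

LEMMA 3. For integers $3\leqslant z\leqslant n$ and real $w\geqslant3$,

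$$\mu(z)\leqslant\mu(2z)+O\bigl(n^{3/2}+wS_{z-1}+z\mu(w)\bigr). \tag{11}$$

*Proof.* Consider run $k=z-1$. Estimating the negative degrees separately inside and outside a set attaining $\mu(w)$, we obtain, for $m>k$,

$$B_m\leqslant2S_k+2w|\delta_m|+4\mu(w)+4\|p-b\|. \tag{12}$$

Let $Z$ attain $\mu(2z)$. The set $Z\cap R_z$ has at most $z$ elements. The pairs contained in $Z$ but not in $R_z$ are covered by at most $2z$ inequalities (10), all with $m\geqslant k+2$. In their sum each $B_m$ occurs at most twice. By (12), these pairs have total $|b|$-weight

$$O\bigl(zS_k+wS_k+z\mu(w)+z\|p-b\|\bigr).$$

The first and last terms are $O(n^{3/2})$ by Lemma 2 and (7). ∎

*Proof of (5).* We apply (11) twice. First take $w=n^{1/3}z$ and use the first two bounds of Lemma 2. For $z\leqslant n^{2/3}$ this gives

$$\mu(z)\leqslant\mu(2z)+O(n^{7/3}/z).$$

For $z>n^{2/3}$, Lemma 2 already gives $\mu(z)=O(n^{7/3}/z)$. Summing a geometric series, we get $\mu(w)=O(n^{7/3}/w)$ for every $w\geqslant3$.

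Now take $w=n^{5/12}z$. The new bound on $\mu$ and the third bound of Lemma 2 give

$$\mu(z)\leqslant\mu(2z)+O(n^{23/12}).$$

Hence $\mu(3)=O(n^{23/12}\log n)$. Inside a triple attaining $\mu(3)$, every $b$-degree is at most $\|d\|+\mu(3)$ in absolute value. Each weight in a triangle is half a signed sum of its three degrees. Together with Lemma 1, this proves (5). ∎

*Remark.* In (3), $L(1)$ cannot be replaced by $L(2)$, because $1-K_n(A2+L(2))=\Omega(n^{-2})$. To see this, use (4) at the output of $A2+L(2)$, whose gain is some $\Delta'\geqslant\Delta$. We have $2|h_i|=|a_i+d_i/2+(\varphi(n)-\varphi(0))/n|$. So (6), the proof of Lemma 1 and scaling give $\|h\|=O(n\Delta)$.

By local optimality, the numbers $l_i=h_i+\sum_jJ_{ij}$ satisfy $l_i\geqslant0$ and $2J_{ij}\leqslant l_i+l_j$. Changing any set $X$ of variables increases $f$ by

$$4J(X)-2\sum_{i\in X}l_i\leqslant2n\sum_il_i\leqslant2n(2\Delta'+\|h\|)=O(n^2\Delta').$$

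**5. A nearly worst instance.** We now prove the last inequality in (3). The notation of Section 4 is no longer in force.

We construct a function whose maximum has order at least $n^{23/12}$, but on which every run ends with value at most $O(1)$. Runs near the middle shell will end with value almost zero. A penalty depending only on $|Y|$ then reduces the gain of $A2$ to $O(1/n)$.

Let $s\geqslant2$ be an integer and put $N=s^{24}$. A vertex and its variable $y_i$ are denoted by the same letter, and deleting the vertex means setting the variable to zero. For a set $X$, let $\bar X$ be the sum of its variables divided by its original size.

In a homogeneous multilinear quadratic form, the degree of a vertex is the corresponding partial derivative at the current 0-1 point. The form is *balanced* if all remaining vertices have degree zero, in which case its value is zero too. A product of two linear forms with disjoint supports and zero coefficient sums is balanced while all its vertices remain.

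*The core.* Let $V_0$ consist of twelve vertices $a,a',b,b',c,c',d,d',t,t',v,v'$ and disjoint sets with

$$|P|=|P'|=s^6,\quad |C|=s^{12},\quad |U|=|U'|=s^{16},\quad |W|=s^{20},$$
$$|T|=|T'|=|D|=s^{21},\quad |E|=s^{24}.$$

Then $|V_0|\leqslant2N$. Define the balanced form $Q=Q_1+\dots+Q_7$ by

$$\begin{aligned}
Q_1&=s^{46}(\bar P-\bar P')(v'-v),\\
Q_2&=s^{40}(a-a')(v-\bar C+\bar U-\bar U'),\\
Q_3&=s^{30}(t-t')(\bar P+\bar P'-2v'),\\
Q_4&=2s^{30}(\bar T-\bar T')(t'-\bar D),\\
Q_5&=2s^{9}(b-b')(\bar D-\bar E),\\
Q_6&=s^{24}(c-c')(a-\bar E),\\
Q_7&=s^{28}(d-d')(a-\bar W).
\end{aligned}$$

Deleting exactly $P'\cup\{v\}$ gives $Q=s^{46}$. The terms $Q_2,\dots,Q_7$ serve to hide this value.

A *stage of level* $\lambda\geqslant0$ is a sequence of deletions such that all degrees are nonnegative at its beginning and end, and at least $-\lambda$ in between. In addition, each deleted vertex is designated as one of two kinds:

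- a *free* vertex has degree $-\lambda$ when it is deleted;
- a *paid* vertex has degree zero from the beginning of the stage until it is deleted.

The *cost* of the stage is $\lambda$ times the number of paid vertices.

Table 1 lists the stages we use. In it, the name of a set stands for the deletion of one of its vertices, and an exponent denotes repetition. The vertices of $P\cup P'$ in stage 4\* and all vertices in stage 5 are free. All others are paid.

**Table 1.** Stages

| Stage | Deletions | Level | Cost |
|---|---|---|---|
| 1 | $b',b$ | $2s^{-15}$ | $O(1)$ |
| 1\* | $b',(T',T)^{s^{21}},b$ | $2s^{-15}$ | $O(s^6)$ |
| 2 | $c',c$ | $1$ | $O(1)$ |
| 2\* | $c',(U,U')^{s^{16}},c$ | $1$ | $O(s^{16})$ |
| 3 | $d',d$ | $s^8$ | $O(s^8)$ |
| 3\* | $d',(U^{s^4},C)^{s^{12}},d$ | $s^8$ | $O(s^{24})$ |
| 4 | $a',a$ | $s^{24}$ | $O(s^{24})$ |
| 4\* | $a',t,(P',P)^{s^6},a$ | $s^{24}$ | $O(s^{24})$ |
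| 5 | $T^{s^{21}},t'$ | $0$ | $0$ |

Table 2 combines the stages into six *plans*. Plan $r$ is intended for the runs $k\in I_r$. Each plan ends with a further stage of level 0, which deletes as free all vertices no longer occurring in the form. Let $Z_r$ be the set left by plan $r$, and $\Lambda_r$ its total cost.

**Table 2.** Plans

| $r$ | Interval $I_r$ | Stages, in order | $\Lambda_r$ | Form left |
|---|---|---|---|---|
| 1 | $[10s^{21},\infty)$ | 1, 2 | $O(1)$ | $Q_1+Q_2+Q_3+Q_4+Q_7$ |
| 2 | $[10s^{20},10s^{21})$ | 1\*, 2 | $O(s^6)$ | $Q_1+Q_2+Q_3+Q_7$ |
| 3 | $[10s^{16},10s^{20})$ | 1\*, 2, 3 | $O(s^8)$ | $Q_1+Q_2+Q_3$ |
| 4 | $[10s^{12},10s^{16})$ | 1\*, 2\*, 3 | $O(s^{16})$ | $Q_1+Q_3+s^{40}(a-a')(v-\bar C)$ |
| 5 | $[10s^6,10s^{12})$ | 1\*, 2, 3\*, 4 | $O(s^{24})$ | $Q_1+Q_3$ |
| 6 | $[2,10s^6)$ | 1, 2, 3\*, 4\*, 5 | $O(s^{24})$ | $2s^{30}\bar T'\bar D$ |

LEMMA 4. Within each plan, the sequences of Table 1 are stages of the stated levels. For $k\in I_r$,

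$$\Lambda_r=O(N),\qquad\Lambda_r\min(k,N)^2=O(N^2). \tag{13}$$

If $r\leqslant5$, the form left is balanced and $k\geqslant2|Z_r|+3$. If $r=6$, it has value $O(1)$ on every set of at most $k$ vertices.

*Proof.* (i) Stages 1 to 3, starred or not, begin and end with a balanced form. Their deleted vertices have degree zero throughout, since in every term containing such a vertex the other factor vanishes. It remains to locate the negative degrees.

- Deleting $b'$ gives each vertex of $E$ degree $-2s^{-15}$ and each vertex of $D$ degree $2s^{-12}$. In stage 1\*, $\bar T-\bar T'\in\{0,s^{-21}\}$. So $Q_4$ subtracts at most $2s^{-12}$ from the degrees in $D$ and contributes nonnegatively to $t'$.
- Deleting $c'$ gives each vertex of $E$ degree $-1$ and gives $a$ degree $s^{24}$. In stage 2\*, the second factor of $Q_2$ lies in $[-s^{-16},0]$. So $Q_2$ subtracts at most $s^{24}$ from the degree of $a$ and contributes nonnegatively to $a'$.
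- Deleting $d'$ gives each vertex of $W$ degree $-s^8$ and gives $a$ degree $s^{28}$. In stage 3\*, the second factor of $Q_2$ lies in $[-s^{-12},0]$, and the same argument applies.

(ii) Before stage 4 or 4\*, the terms $Q_5,Q_6,Q_7$ have vanished and $Q_2=s^{40}(a-a')(v-\bar U')$. The degree of $a$ stays zero until it is deleted. Deleting $a'$ gives each vertex of $U'$ degree $-s^{24}$ and gives $v$ degree $s^{40}$. This settles stage 4.

In stage 4\*, the vertex $t$ has degree zero. Its deletion gives each vertex of $P\cup P'$ degree $-s^{24}$. During the alternating deletions, $\bar P-\bar P'\in\{0,s^{-6}\}$, so $Q_1$ subtracts at most $s^{40}$ from the degree of $v$. The degrees of $v'$ and $t'$ are nonnegative. The stage leaves $2s^{30}t'v'+Q_4$, in which all degrees are nonnegative.

(iii) In stage 5, the vertices of $T$ have degree zero and $t'$ has degree $2s^{30}\bar T$. No degree is negative.

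(iv) The bounds (13) are read from Table 2. For $r\leqslant5$, if $I_r$ begins at $10s^e$, then $|Z_r|\leqslant4s^e$. For $r=6$, the remaining nonzero coefficients equal $2s^{-12}$, and $k<10s^6$. ∎

*Enforcing the plans.* Call a deletion *legal* if the vertex has minimum degree. We next add terms that make the paid deletions legal. Their cost will be spread over about $N^2$ pairs, of which a small set contains few.

LEMMA 5. There are a balanced form $\hat Q$ on a set $V_1\supset V_0$ with $|V_1|\leqslant17N$, and legal deletion sequences $\omega_1,\dots,\omega_6$ starting from $V_1$, with the following properties.

(a) $\hat Q$ takes the value $s^{46}$ at some 0-1 point.

(b) Every vertex in $\omega_r$ has nonpositive degree when it is deleted.

(c) Let $k\in I_r$. Follow $\omega_r$ and then continue with legal deletions, preferring vertices outside $V_0$ in case of a tie. Stop when $k$ or $k-1$ vertices remain, even if $\omega_r$ is unfinished. The resulting value of $\hat Q$ is at most an absolute constant $C_0>0$.

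*Proof.* (i) *Construction.* Add a set $H$ of $2N$ vertices and two vertices $\alpha,\beta$. For plan $r$ put $M=H\cup Z_r$. Let $\tau$ be a linear form with nonnegative coefficients, supported outside $M\cup\{\alpha,\beta\}$, and let $|\tau|$ be its coefficient sum. A *switch with target* $\tau$ consists of two new vertices $e,e'$ and the balanced term

$$(e-e')(\tau-|\tau|\bar M)+\gamma(e'-\alpha)(e-\beta),\qquad\gamma=|\tau|/|M|. \tag{14}$$

For the $j$-th stage of the plan, add a switch $(e_j,e'_j)$ with parameter $\gamma_j$. Its target $\tau_j$ is the level of the stage times the sum of its paid variables. Put

$$\eta_j=|\tau_j|-\gamma_j\geqslant0,\qquad\eta=\sum_j\eta_j\leqslant\Lambda_r.$$

Add also a vertex $g_{N+1}$ and switches $(g_i,g'_i)$, $i=1,\dots,N$, with targets

$$\frac1N\Bigl(\eta g_{i+1}+\sum_j\eta_je'_j\Bigr).$$

These switches share the parameter $\gamma_*=2\eta/(N|M|)\leqslant\eta/N^2$.

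Do this separately for all six plans, with common $H,\alpha,\beta$. Let $\hat Q$ be $Q$ plus all the terms (14). A plan has at most six stages, so $|V_1|\leqslant16N+80\leqslant17N$. By (13), the sum $\Gamma$ of the parameters of all switches is $O(1)$. The terms (14) vanish when only $P'\cup\{v\}$ is deleted, which proves (a).

(ii) *Cancelling the other plans.* The sequence $\omega_r$ begins by removing the switches of every other plan. Within such a plan, take $(g_1,g'_1),\dots,(g_N,g'_N)$ first and the stage switches afterwards. When a switch $(e,e')$ is reached, all vertices of its term remain, and $e,e'$ occur in no other term.

Delete $e'$, which has degree zero while all degrees are nonnegative. Now $e$ and the vertices of that plan's set $M$ have degree $-\gamma$, and no other degree is negative. Delete $e$. The term (14) becomes $\gamma\alpha\beta$, so all degrees are nonnegative again.

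(iii) *Executing plan $r$.* Before the $j$-th stage, all degrees are nonnegative. Delete $e_j$, which has degree zero. Let $\lambda$ be the level of the stage. The switch now contributes

- $-\lambda$ to each paid vertex of this stage;
- $|\tau_j|-\tau_j-\gamma_j\geqslant-\gamma_j$ to $e'_j$;
- nonnegative amounts to all other vertices, and zero to the free vertices of the stage.

Here $\gamma_j\leqslant\lambda$, since $|V_0|\leqslant|M|$. Earlier switches contribute nonnegative amounts, and nothing to $V_0\setminus Z_r$. Unused switches are still balanced.

Hence all degrees are at least $-\lambda$ throughout the stage, and each of its vertices has degree exactly $-\lambda$ when its turn comes. The deletions are therefore legal. Afterwards $e'_j$ has degree $\eta_j$, and all degrees are nonnegative.

(iv) *Spreading the cost.* After the last stage, delete $g_1,\dots,g_{N+1}$ in this order. The first has degree zero. Once $g_1,\dots,g_i$ are deleted, $1\leqslant i\leqslant N$, the degrees of

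$$g_{i+1},\qquad g'_i,\qquad g'_l\ (l<i),\qquad e'_j$$

are, respectively,

$$-\eta/N,\qquad-\gamma_*,\qquad\eta/N-\gamma_*,\qquad\eta_j(1-i/N).$$

All other degrees are nonnegative, so these deletions are legal.

The vertices $e'_j$ now have degree zero and are pairwise nonadjacent. Delete them. All degrees stay nonnegative while this is done. This completes $\omega_r$ and proves (b). The remaining form is

$$Q|_{Z_r}+\Gamma\alpha\beta+\gamma_*\Bigl(\sum_{i=1}^Ng'_i\Bigr)\Bigl(\sum_{u\in M}u-\beta\Bigr). \tag{15}$$

(v) *Proof of (c).* By (13) and $|M|\leqslant4N$, the last two terms of (15) are at most $O(1)$ on every set of at most $k$ vertices.

Suppose first that we stop inside $\omega_r$. Then $H$ is intact, so $k\geqslant2N$ and $r=1$. By (b), the value does not decrease along $\omega_1$. At its end the value is at most $\Gamma+2\Lambda_1=O(1)$.

Now suppose that $\omega_r$ is completed. For $r=6$, Lemma 4 bounds the first term of (15). For $r\leqslant5$, it suffices to show that no vertex of $Z_r$ is deleted, because the first term then equals zero.

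Suppose that $Z_r$ is intact and at least $k$ vertices remain. Let $X$ be the set of remaining vertices outside $Z_r\cup\{\alpha,\beta\}$. By Lemma 4, $|X|>|Z_r|$. If $X$ contains $m$ of the vertices $g'_i$, then every vertex of $Z_r$ has degree $\gamma_*m$.

Any vertex of $X$ other than the $g'_i$ belongs to $H$ or is isolated, so its degree is $\gamma_*m$ or zero. If there is no such vertex, then $m=|X|>|Z_r|$, and each remaining $g'_i$ has degree at most $\gamma_*|Z_r|$. In either case some vertex outside $V_0$ has degree no greater than those in $Z_r$. The next deletion therefore avoids $Z_r$. ∎

*Proof of the last inequality in (3).* Let $s$ be the largest integer with $100s^{24}\leqslant n$. For large $n$ we have $s\geqslant2$ and $s^{46}=\Theta(n^{23/12})$.

(i) *Making each run choose its plan.* Extend $V_1$ to $n$ vertices by six *selectors* $z_1,\dots,z_6$ and a padding set $F$. Choose affine functions $\ell_1,\dots,\ell_6$ such that $\ell_r(k)$ is strictly the largest for integers $k\in I_r$. The pieces of a convex piecewise linear function will do.

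Let $\pi_r$ be the linear form on $V_1$ whose coefficient at a vertex is its position in $\omega_r$, or $n$ if it does not occur there. Put $|y|=\sum_iy_i$ and

$$\Pi=-\varepsilon\sum_{u\in F}u+\varepsilon^2\Bigl(\sum_rz_r-2n\sum_{r<r'}z_rz_{r'}\Bigr)+\varepsilon^3\sum_r\ell_r(|y|)z_r+\varepsilon^4\sum_rz_r\pi_r+\varepsilon^5\sum_{u\in V_0}u.$$

With $k_0=\lfloor n/2\rfloor$ and $\kappa=32C_0$, define

$$f=\hat Q+\Pi-\kappa(|y|-k_0)^2/n^2. \tag{16}$$

After substituting $y=1-x$ and $x_i^2=x_i$, this has the form (1) up to an irrelevant constant.

Consider a run $k\in I_r$, $k<n$. On its shell, the last term of (16) and the numbers $\ell_{r'}(|y|)$ are constants. So (2) applies, with $\theta\geqslant1/n$. For fixed $n$ and sufficiently small $\varepsilon>0$, its comparisons are decided by the lowest power of $\varepsilon$ at which they differ.

While $V_1$ is intact, all $\hat Q$-degrees are zero. Until it stops, the run therefore proceeds as follows.

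1. It deletes $F$, because of the $\varepsilon$ term.
2. It deletes selectors as long as at least two remain, because their $\varepsilon^2$ scores are negative. The $\varepsilon^3$ term makes $z_r$ the one retained.
3. It follows $\omega_r$. The next vertex of $\omega_r$ has minimum $\hat Q$-degree, and this degree is nonpositive. It beats $z_r$, whose $\varepsilon^2$ score is now positive. It wins ties within $V_1$ by the $\varepsilon^4$ term.
4. After $\omega_r$, the form $\pi_r$ has equal coefficients at all remaining vertices of $V_1$. Further deletions from $V_1$ are legal, and the $\varepsilon^5$ term prefers vertices outside $V_0$. This holds whether or not $z_r$ is deleted.

Thus $\hat Q(Y_k)\leqslant C_0$ for every $k$, by Lemma 5(c) and trivially for $k\leqslant1$. For $k>17N$ the set $V_1$ stays intact, and $\hat Q(Y_k)=0$.

(ii) *The ratio.* Let $\varepsilon\to0$ with $n$ fixed. For $k\leqslant17N$ we have $k_0-k\geqslant n/4$, so the penalty in (16) is at least $2C_0$. Among the other shells, only $k_0$ has zero penalty. Hence for small $\varepsilon$ the heuristic returns $Y_{k_0}$, and $f(Y_{k_0})\to0$.

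Changing one variable of this solution leaves $\hat Q=0$, since $\hat Q$ is balanced, and incurs the penalty $\kappa/n^2$. So $L(1)$ makes no move.

The average of $\hat Q$ over the hypercube is $\hat Q(V_1)/4=0$. The average penalty is at most $\kappa(n+1)/(4n^2)$. Therefore the gain of the output is at most $\kappa/n$ for small $\varepsilon$. By Lemma 5(a), the optimal gain is at least $s^{46}-\kappa-1$. Consequently,

$$1-K_n(A2+L(1))\leqslant\frac{\kappa}{n(s^{46}-\kappa-1)}=O(n^{-35/12}).$$

This completes the proof of Proposition 1. ∎

**6. Conclusions.** The nearly equal bounds previously known for $A1$ and $A2$ concealed very different behaviour. The steepest ascent always recovers at least $1/(2n-3)$ of the optimal gain, and this is exact. The worst-case fraction for the shell heuristic is $n^{-35/12+o(1)}$. Single-variable improvement does not change this exponent, whereas two-variable improvement raises the guarantee to $\Omega(n^{-2})$.

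Our example requires very large $n$ and says nothing about typical instances. A factor $\log n$ remains between the two sides of (3). It comes from summing (11) over the scales $z$, and we do not know whether a single instance can be extremal on that many scales at once. The exact order for $A2+L(2)$ is also left open.
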